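# Monotone Factorization Mechanisms Stream in Polylogarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization mechanisms make a stream of linear queries differentially private by adding correlated Gaussian noise $L\mathbf z$. Generating this noise can take space linear in the stream length $n$. For a class of monotone matrices $L$, Andersson and Pagh used *binning* to reduce the space to roughly the condition number of $L$, which is $\sqrt n$ for continual counting. We remove the dependence on the condition number. Every matrix in their class, and every non-negative matrix whose columns decay below the diagonal, can be replaced by one that runs in space $\xi^{-2}\operatorname{polylog} n$. The replacement inherits all privacy guarantees of the original and increases the mean and maximum squared error by a factor of at most $1+\xi$. For Toeplitz matrices with an arbitrary decaying kernel we determine the worst-case space up to constants: it is $\Theta(\min\{n,\xi^{-2}\log(2+\xi^2n)\})$. We also address the main question left by Andersson and Pagh, on the space that binning itself needs for counting. Binned matrices with $O(\xi^{-1}\log n)$ bins suffice when bins are merged gradually. Their original algorithm, run with any merging threshold $c\ge0.95$, needs a superlogarithmic number.

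## I. Introduction

A differentially private algorithm [2] under *continual observation* [3], [4] receives a stream $\mathbf x_1,\dots,\mathbf x_n$ and publishes an estimate of $(A\mathbf x)_t$ at every time $t$. The basic example is *continual counting*, where $A$ is the lower-triangular all-1s matrix. A *factorization mechanism* [5] writes $A=LR$ and adds the noise $L\mathbf z$, with $\mathbf z$ Gaussian and scaled to the sensitivity of $R$. For counting, the *Bennett matrix* $L=R=B=\sqrt A$ is optimal up to lower-order terms [8], [9].

In private learning [6], [7], each number kept by the noise generator becomes a vector as large as the model. Space therefore decides which mechanisms can be used, and computing $B\mathbf z$ exactly takes space $\Omega(n)$ [10]. Dvijotham et al. [11] approximate $B$ in space $O(\log^2n)$ by exploiting its generating function. Andersson and Pagh [1] aimed for a method that needs only monotonicity of $L$. Their space bound is $O_\xi(\kappa(L)\log(n\|L^{-1}\|))$, where $\kappa$ is the condition number. This is $O_\xi(\sqrt n\log n)$ for $B$, and it is vacuous for badly conditioned matrices.

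This leaves two questions. Does monotonicity alone make a mechanism streamable in small space? And does binning achieve the logarithmic space that the experiments in [1] suggest?

### A. Our contributions

We use the model of [1].

**Definition 1.** The *space complexity* of a lower-triangular $L\in\mathbb R^{n\times n}$ is the least $q$ for which $L\mathbf z$ can be computed as follows. A state in $\mathbb R^q$ is maintained. At step $t$, a linear map depending on $t$ takes the state and $\mathbf z_t$ to the next state and $(L\mathbf z)_t$.

We treat two kinds of monotonicity. The second is the class introduced in [1].

**Definition 2.** Let $L$ be lower-triangular with positive diagonal.

- $L$ is *fading* if $L_{j,j}\ge L_{j+1,j}\ge\dots\ge L_{n,j}\ge0$ for all $j$.
- $L$ is a *monotone ratio matrix* (MRM) if $0<L_{t,1}\le\dots\le L_{t,t}\le1$ for all $t$, and $L_{t,j}/L_{t,j'}$ is non-decreasing in $t\ge j'$ whenever $j\le j'$.

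We look for noise that dominates $L\mathbf z$, without asking that the new matrix be close to $L$.

**Definition 3.** A lower-triangular $\hat L$ is a *$\xi$-cover* of $L$ if
$$\hat L\hat L^T\succeq LL^T,\qquad \|\hat L\|_F^2\le(1+\xi)\|L\|_F^2,\qquad \|\hat L\|_{2\to\infty}^2\le(1+\xi)\|L\|_{2\to\infty}^2 .$$

A cover can replace $L$ in any factorization $LR$, with no loss of privacy and a factor $1+\xi$ in both error measures. Conversely, a replacement that works for every $R$ is essentially a cover (Lemma 1). Our main result follows.

**Theorem 1.** *Let $n\ge2$ and $\xi\in(0,1]$. Then $L$ has a $\xi$-cover of space complexity at most $q$, where*

- *$q=O(\xi^{-2}\log(2+\xi^2n))$ if $L$ is fading and Toeplitz;*
- *$q=O(\xi^{-2}\log^3n)$ if $L$ is fading;*
- *$q=O(\xi^{-2}\log^4n)$ if $L$ is an MRM.*

*The constants are absolute. The noise of the cover can be sampled in space $O(q)$ and time $O(q)$ per output, given random access to $L$ and, in the last two cases, to tables computed offline in time $O(n^2)$.*

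The first bound is optimal in both parameters.

**Theorem 2.** *For all $n\ge2^{11}$ and $0<\xi\le10^{-3}$ there is a fading Toeplitz matrix whose $\xi$-covers all have space complexity $\Omega(\min\{n,\xi^{-2}\log(2+\xi^2n)\})$.*

Some assumption along the columns is necessary: monotone rows alone can force space $\Omega(\sqrt n)$ (Proposition 1).

We then turn to binning itself. A lower-triangular matrix is *binned* with $q$ bins [1] if row $t$ is constant on each of at most $q$ intervals partitioning $[t]$, and each interval of row $t$ lies in an interval of row $t+1$. Its space complexity is at most $q$. For invertible $\hat L$, we call the errors of $(\hat L,\hat L^{-1}B^2)$ divided by those of $(B,B)$ the *relative errors* of $\hat L$.

**Theorem 3.** *For $\xi\in(0,1]$ there is a binned matrix with $O(\xi^{-1}\log n)$ bins whose relative mean and maximum squared errors are at most $1+\xi$. Given random access to $B$, it runs in time $O(\xi^{-1}\log n)$ per output.*

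This matrix differs from the one constructed in [1], and the difference matters.

**Theorem 4.** *Let $\hat L$ be the approximation of $B$ produced by Algorithm 1 of [1], with threshold $c\in[0.95,1)$ and cutoff below the smallest positive entry of $B$. Put $\theta=c^2/(1-c^2)$.*

1. *If either relative error is at most $K$, then $\hat L$ uses $\Omega_K(\log^{9/7}n)$ bins. If $\theta$ is an odd integer, it uses $\Omega_K(\log^{7/5}n)$ bins.*
2. *For each $\xi\in(0,1]$, some odd $\theta$ gives relative errors at most $1+\xi$ with $O(\xi^{-1}\log^{7/5}n)$ bins.*

In particular, for every fixed $c\in[0.95,1)$ the relative errors tend to infinity with $n$.

### B. Sketch of technical ideas

A decaying column is a mixture of windows, so a noise sample consists of parts that expire at different times. Binning groups samples by when they arrive. We group their parts by when they expire. This gives a matrix $\bar L$ of low space complexity and a residual $P=L-\bar L$.

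Dropping $P$ is unsafe, since an adversary may be able to amplify a small residual. This is how the condition number enters in [1]. We instead replace $P\mathbf z$ by independent noise whose covariance dominates $PP^T$. Monotonicity lets us build this noise from a few Brownian motions of small variance.

For Theorem 2 we use a kernel with a drop at every scale. The noise then has faint echoes, which a cover must either remember or mask with extra variance.

For Theorems 3 and 4 we measure $P\mathbf z$ in the norm $\|B^{-1}\cdot\|$, a discrete Sobolev norm of order $1/2$. A jump costs a logarithmic factor in the square of this norm. Abrupt merges create jumps and gradual merges do not.

### C. Limitations

As in [1], we count the real numbers in the state of the noise generator. We do not count the description of $L$ or the space needed to evaluate $A\mathbf x$. Our lower bounds concern linear Gaussian generators, and reading Theorem 2 as a statement about factorizations uses a right factor with many columns. Outside the Toeplitz case we do not determine the right power of $\log n$. Constants are not optimized and we report no experiments. Theorem 4 is asymptotic, and it does not conflict with the measurements for $n\le10^4$ in [1].

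### D. Related work

The closest work is [1]. Henzinger, Kalinin and Upadhyay [12] adapted binning to the group algebra factorization, with space $\tilde O_\xi(\sqrt n)$. For the single matrix $B$ and very small $\xi$, rational approximation [11] gives better bounds than ours. Theorem 2 shows that its polylogarithmic dependence on $1/\xi$ cannot extend to all decaying kernels. Banded inverse factorizations [14], [15] use space proportional to their bandwidth, which can be traded for time by regenerating pseudorandom noise [16]. Without a space constraint, the factorization norms for counting are now known up to an additive $o(1)$ [17]. We know of no earlier polylogarithmic bound, at error factor $1+\xi$, for any of the three classes in Theorem 1.

Several of our ingredients are classical. Cohen and Strauss [18] reduce decayed sums to sliding windows. The description of space by ranks comes from time-varying systems theory [19], and rank lower bounds for online convolution appear in [10]. Compensating for dropped terms by a positive semidefinite matrix is a standard device in preconditioning [20], [21]. Passing to a triangular factor with the same noise covariance is used in [7]. Our Toeplitz construction uses Lévy's tent functions and a Cotlar-type almost-orthogonality estimate.

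## II. Introducing the problem

### A. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\|x\|_G$ for the norm of $x$ restricted to $G$. Row $t$ of $L$ is $L_t$. The largest row and column norms are $\|\cdot\|_{2\to\infty}$ and $\|\cdot\|_{1\to2}$. Vectors in $\mathbb R^n$ are extended by zeros to $\mathbb Z$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\log=\log_2$. We often use the Schur test: $\|M\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

The letters $u,w$ range over powers of two unless stated otherwise. A *dyadic interval* is a set of integers $(aw,(a+1)w]$. For an interval $I$, let $e(I)$ be its last element and let $\phi_I=|I|^{-1/2}\mathbf 1_I$. If $|I|$ is even, the Haar function $h_I$ equals $\phi_I$ on the left half and $-\phi_I$ on the right half. Let $E_w$ average over dyadic intervals of length $w$. Then $\Delta_u=E_{u/2}-E_u$ projects onto the dyadic Haar functions of length $u$.

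### B. Factorization mechanisms

Up to a factor depending only on the privacy parameters,
$$\operatorname{MeanSE}(L,R)=\tfrac1n\|L\|_F^2\|R\|_{1\to2}^2,\qquad \operatorname{MaxSE}(L,R)=\|L\|_{2\to\infty}^2\|R\|_{1\to2}^2 .$$

**Lemma 1.** *Let $L$ be invertible and $\xi>0$.*

1. *If $\hat L$ is a $\xi$-cover of $L$ and $\hat R=\hat L^{-1}LR$, then both errors of $(\hat L,\hat R)$ are at most $1+\xi$ times those of $(L,R)$.*
2. *There is an $R$ such that, whenever $\hat L\hat R=LR$ has these error bounds and $\hat L$ is lower-triangular, a multiple of $\hat L$ is a $2\xi$-cover of $L$.*

*Proof.* Domination gives $\|\hat L^{-1}L\|\le1$, which proves (1). For (2), let the columns of $R$ be a $\delta$-net of the unit sphere, and rescale so that $\|\hat R\|_{1\to2}=1$. For every $x$,
$$\|\hat L^Tx\|\ge\max_j|x^TLRe_j|\ge(1-\delta)\|L^Tx\|.$$
So $\hat L/(1-\delta)$ is a $2\xi$-cover for small $\delta$. ∎

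The noise $\hat L\mathbf z$ of a cover is distributed as $L\mathbf z$ plus an independent Gaussian vector. The new mechanism is therefore an online post-processing of the old one. It inherits guarantees for adaptive inputs, repeated participation and amplification by sampling, and no new sensitivity has to be computed.

### C. Space is a rank

Let $\operatorname{rk}(M)=\max_t\operatorname{rank}M_{>t,\le t}$. The following is standard [19].

**Lemma 2.** *A lower-triangular $L$ has space complexity $\operatorname{rk}(L)$. Moreover $\operatorname{rk}(LL^T)\le\operatorname{rk}(L)$, with equality if $L$ is invertible.*

*Proof.* The state at time $t$ linearly determines $L_{>t,\le t}\mathbf z_{\le t}$, as one sees by continuing the input with zeros. Conversely, the coordinates of this vector in a basis of the column space form a valid state. Finally, $(LL^T)_{>t,\le t}=L_{>t,\le t}(L_{\le t,\le t})^T$. ∎

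Our lower bounds for covers use only $\operatorname{rk}(\hat L\hat L^T)$. They therefore also apply to linear generators that draw several fresh Gaussians per step.

## III. Approximation by covering

Throughout this section $\sigma^2=\|L\|_F^2/n$.

### A. Fresh noise can replace a residual

**Lemma 3.** *Let $L=\bar L+P$ with $L$ invertible and $\bar L$ lower-triangular, and let $0<\eta\le1$. Suppose that $PP^T\preceq N$ and $N_{t,t}\le\eta^2(\|L_t\|^2+\sigma^2)$ for all $t$. Then the Cholesky factor of*
$$\hat\Sigma=(1+\eta)\bar L\bar L^T+(1+1/\eta)N$$
*is a $15\eta$-cover of $L$ with space complexity at most $\operatorname{rk}(\bar L)+\operatorname{rk}(N)$.*

*Proof.* The inequality $\|a+b\|^2\le(1+\eta)\|a\|^2+(1+1/\eta)\|b\|^2$ gives $LL^T\preceq\hat\Sigma$. Applied to $\bar L=L-P$, it also gives
$$\hat\Sigma\preceq(1+\eta)^2LL^T+(2+\eta)(1+1/\eta)N\preceq(1+3\eta)LL^T+(6/\eta)N .$$
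Hence $\hat\Sigma_{t,t}\le(1+9\eta)\|L_t\|^2+6\eta\sigma^2$, which bounds both norms. The space bound follows from Lemma 2. ∎

To sample from $\hat\Sigma$ it suffices to sample $\bar L\mathbf z$ and, independently, noise with covariance $N$.

### B. Toeplitz matrices

**Lemma 4.** *Let $L$ be fading and Toeplitz, and let $k\ge1$ be an integer. There are a lower-triangular $\bar L$ and a matrix $N\succeq(L-\bar L)(L-\bar L)^T$ with $N_{t,t}\le8\sigma^2/k$ and $\operatorname{rk}(\bar L)+\operatorname{rk}(N)=O(k\log(2+n/k))$.*

*Proof.* Write $L_{t,j}=g_{t-j}$, set $g_\ell=0$ for $\ell\ge n$, and let $\mu_\ell=g_\ell-g_{\ell+1}\ge0$. Column $j$ of $L$ is $\sum_{\ell\ge0}\mu_\ell\mathbf 1_{[j,j+\ell]}$, restricted to $[n]$.

*Rounding the expiry times.* Let $w(\ell)$ be the largest power of two not exceeding $\max(1,\ell/k)$. Let the *cell* $C(j,\ell)$ be the dyadic interval of length $w(\ell)$ containing $j+\ell$. Define $\bar L$ by replacing $\mathbf 1_{[j,j+\ell]}$ with the average of $\mathbf 1_{[j,b]}$ over $b\in C(j,\ell)$. All such $b$ satisfy $b\ge j$.

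Fix $t$. For $j\le t$, the restriction of this average to rows beyond $t$ depends only on the cell. A cell of length $w$ arises only for $\ell<2kw$, so it contributes only if it meets $(t,t+2kw]$. This leaves at most $2k+1$ cells of each length, and $\operatorname{rk}(\bar L)=O(k\log(2+n/k))$.

*The residual.* Let $P=L-\bar L$. Given $x\in\mathbb R^n$, put $X(b)=\sum_{t\le b}x_t$ and $y_u=\Delta_uX$. Each $y_u$ has finite support, and
$$(P^Tx)_j=\sum_\ell\mu_\ell\,(X-E_{w(\ell)}X)(j+\ell)=\sum_{u\ge2}\ \sum_{\ell\ge ku}\mu_\ell\,y_u(j+\ell).\tag{1}$$

We claim that for $u<u'$, arbitrary translates of $y_u$ and $y_{u'}$ have inner product at most $\sqrt{2u/u'}\,\|y_u\|\|y_{u'}\|$ in absolute value. The translate of $y_{u'}$ takes constant values $c_i$ on consecutive intervals of length $u'/2\ge u$. A Haar function of length $u$ is orthogonal to it unless it straddles a breakpoint. In that case the inner product is at most $|c_i-c_{i+1}|\sqrt u/2$ in absolute value. Each breakpoint is straddled by at most one of the Haar functions making up the translate of $y_u$. The squared inner products thus sum to at most $u\sum_ic_i^2=(2u/u')\|y_{u'}\|^2$, and Cauchy–Schwarz proves the claim.

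The weights in the inner sum of (1) add up to $g_{ku}$. Since $1+2\sum_{d\ge1}2^{(1-d)/2}<8$, the Schur test gives
$$\|P^Tx\|^2\le8\sum_{u\ge2}g_{ku}^2\|y_u\|^2 .$$
Now $\langle X,h_I\rangle=\langle x,H_I\rangle$, where $H_I(t)=\sum_{b\ge t}h_I(b)$ is supported in $I$ and satisfies $|H_I|\le\sqrt{|I|}/2$. Hence $PP^T\preceq N$, where $N$ is the restriction to $[n]\times[n]$ of
$$8\sum_{u\ge2}g_{ku}^2\sum_{I\text{ dyadic},\,|I|=u}H_IH_I^T .$$

Only lengths $u<n/k$ contribute, and each adds at most one to $\operatorname{rk}(N)$. Monotonicity gives $(ku/2)g_{ku}^2\le\sum_{ku/2<\ell\le ku}g_\ell^2$, so
$$N_{t,t}\le2\sum_{u\ge2}u\,g_{ku}^2\le4\|g\|^2/k .$$
Finally, $\sigma^2=\sum_{\ell<n}(1-\ell/n)g_\ell^2\ge\|g\|^2/2$ by Chebyshev's sum inequality. ∎

Both noises are easy to sample. For $\bar L\mathbf z$ we keep one accumulator per unexpired cell. On arrival, $\mathbf z_j$ is added to each accumulator with a coefficient that is a difference of two entries of $g$. The output at time $t$ weights cell $C$ by $|C\cap[t,\infty)|/|C|$. For $N$ we keep one Gaussian per length $u$.

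### C. General monotone matrices

Without translation invariance, the cells have to adapt to the matrix.

**Lemma 5.** *Let $L$ be fading or an MRM. Put $\Lambda=\ln(1+n^2)$ in the first case and $\Lambda=\lceil\log n\rceil\ln(1+n^2)$ in the second. For every integer $k\ge1$ there are a lower-triangular $\bar L$ and a matrix $N\succeq(L-\bar L)(L-\bar L)^T$ with*
$$N_{t,t}\le(2\Lambda/k)(\|L_t\|^2+\sigma^2),\qquad \operatorname{rk}(\bar L)+\operatorname{rk}(N)=O(k\log^2n).$$

*Proof.* Scale $L$ so that its largest entry is 1. Then $\sigma^2\ge1/n$. A *node* is a dyadic interval $v\subseteq[2^{\lceil\log n\rceil}]$ of length at least two whose right half meets $[n]$. Let $J_v$ and $I_v$ be its left and right halves, intersected with $[n]$. The blocks $I_v\times J_v$ partition the positions below the diagonal, and each index lies in at most $\lceil\log n\rceil$ nodes.

On the block of $v$, write $L_{t,j}=D_v(t)F_v(t,j)$ as follows.

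- If $L$ is fading, take $D_v=1$ and order $I_v$ by increasing time.
- If $L$ is an MRM, take $D_v(t)=L_{t,e(J_v)}$ and order $I_v$ by decreasing time.

In both cases $0\le F_v\le1$, and every column of $F_v$ is non-increasing in the chosen order. The words "last" and "successor" below refer to this order.

*Cells.* Let $\tau=n^{-2}$ and
$$U_v(t)=\tau+\sum_{j\in J_v}\big(F_v(t,j)^2+\tau F_v(t,j)\big)\in[n^{-2},2n].$$
Partition $I_v$ into cells according to the value of $\lfloor\log_{1+1/k}U_v(t)\rfloor$. There are $O(k\log n)$ cells, and they are intervals because $U_v$ is monotone. If $t^*$ is the last element of the cell of $t$, then
$$0\le U_v(t)-U_v(t^*)\le U_v(t)/k.\tag{2}$$
Define $\bar L$ by keeping the diagonal of $L$ and replacing each $F_v(t,j)$ with $F_v(t^*,j)$. Every block then has rank $O(k\log n)$. Only nodes containing $t$ contribute to $\bar L_{>t,\le t}$, so $\operatorname{rk}(\bar L)=O(k\log^2n)$.

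*The residual.* Let $b\in I_v$ not be last in its cell, and let $b^+$ be its successor. Let $\chi_{v,b}\in\mathbb R^n$ equal $D_v$ on the elements of that cell up to and including $b$, and zero elsewhere. For $j\in J_v$ put
$$\mu_{v,b}(j)=F_v(b,j)-F_v(b^+,j)\ge0,\qquad \omega_{v,b}(j)=F_v(b,j)+F_v(b^+,j)+\tau .$$
By telescoping, column $j$ of $P=L-\bar L$ equals $\sum_{v,b}\mu_{v,b}(j)\chi_{v,b}$, where $v$ ranges over nodes with $j\in J_v$. Also
$$\sum_{v,b}\frac{\mu_{v,b}(j)}{\omega_{v,b}(j)}\le\sum_{v,b}\ln\frac{F_v(b,j)+\tau}{F_v(b^+,j)+\tau}\le\Lambda .$$
For the last inequality, telescope along the whole column if $L$ is fading, and separately in each block if $L$ is an MRM. Cauchy–Schwarz now gives
$$(P^Tx)_j^2\le\Lambda\sum_{v,b}\mu_{v,b}(j)\,\omega_{v,b}(j)\,\langle x,\chi_{v,b}\rangle^2 .$$
We have $\sum_j\mu_{v,b}(j)\omega_{v,b}(j)=U_v(b)-U_v(b^+)$. Summing over $j$ therefore yields
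$$PP^T\preceq N:=\Lambda\sum_{v,b}\big(U_v(b)-U_v(b^+)\big)\chi_{v,b}\chi_{v,b}^T .$$

The terms of a single cell form the covariance of the process
$$t\mapsto D_v(t)\,W\big(\Lambda(U_v(t)-U_v(t^*))\big)$$
on that cell, where $W$ is a standard Brownian motion. This process is Markov in either direction of time, and its covariance has rank at most one across any cut. Hence $\operatorname{rk}(N)\le\lceil\log n\rceil$. By (2),
$$N_{t,t}\le\frac\Lambda k\sum_{v:\,t\in I_v}D_v(t)^2U_v(t).$$
If $L$ is fading, the sum is at most $\|L_t\|^2+2/n\le\|L_t\|^2+2\sigma^2$. If $L$ is an MRM, each row of $F_v$ contains a 1. Then $U_v(t)\le2\sum_jF_v(t,j)^2$, and the sum is at most $2\|L_t\|^2$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $\eta=\xi/15$. In the Toeplitz case use Lemma 4 with $k=\lceil8/\eta^2\rceil$, together with the sampler described after it. Otherwise use Lemma 5 with $k=\lceil2\Lambda/\eta^2\rceil$. In that case the sampler keeps, for each node containing the current time, one accumulator per cell and one Brownian value. Each is updated in constant time. The values $U_v(t)$ and the cells are found in one pass over $L$. ∎

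### D. Applications

The square root $B_{\alpha,\beta}$ of the workload with weight decay $\alpha$ and momentum $\beta$ is fading and Toeplitz [13]. It therefore has a cover in space $O(\xi^{-2}\log n)$, uniformly over $0\le\beta<\alpha\le1$. The bound in [1] deteriorates as $\alpha\to1$ or $\beta\to\alpha$.

The banded inverse factorizations of [14], [15] with bandwidth $p$ and exponent $\gamma\in[0,1]$ have a Toeplitz left factor with
$$g_\ell=\sum_{i=0}^{\min(\ell,p-1)}(-1)^i\binom\gamma i .$$
This sequence is non-negative and non-increasing. So $O(\xi^{-2}\log n)$ buffers suffice at every bandwidth, and any multi-epoch or amplified privacy analysis of the original mechanism remains valid.

## IV. Lower bounds for covers

### A. The Toeplitz bound is tight

*Proof of Theorem 2.* Let $k=16^r$ be the largest power of 16 not exceeding $\min\{(192\xi)^{-2},n/128\}$, and let $H=\lfloor\log_{16}(n/(8k))\rfloor$. Then $r,H\ge1$ and $kH\gtrsim\min\{n,\xi^{-2}\log(2+\xi^2n)\}$. Put $s_p=16^p$, $a_p=4^{-p}$ and $\mathcal S=[1,H]\cup[r+1,r+H]$. Let $L$ be Toeplitz with kernel
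$$g_\ell=\sum_{p\in\mathcal S}a_p\mathbf 1[\ell<s_p].$$
All these $s_p$ are at most $n/8$, and $\|g\|^2=\sum_{p,p'\in\mathcal S}4^{-|p-p'|}\le4H$.

Let $\hat L$ be a $\xi$-cover with space complexity $q$. Write $\Sigma=LL^T$ and $Q=\hat L\hat L^T-\Sigma$. Then $Q\succeq0$ and $\operatorname{tr}Q\le4\xi nH$.

*Test vectors.* Let $m=k/16$ and fix an integer $t\in[n/4,7n/8]$. For $l\in[r+1,r+H]$ and $0\le i<m$, put $w=s_{l-r}=s_l/k$ and
$$x_{l,i}=w^{-1/2}h_I,\qquad I=\big(t-s_l/2+3iw,\ t-s_l/2+(3i+1)w\big].$$
Let $y_{l,i}$ be $x_{l,i}$ shifted right by $s_l$. These two vectors are supported in $(t-s_l/2,t-s_l/4]$ and $(t+s_l/2,t+3s_l/4]$, respectively. Collect them as the columns of $n\times mH$ matrices $\mathsf X$ and $\mathsf Y$.

*The echoes.* We show that $\mathsf X^T\Sigma\mathsf Y$ is diagonal, with diagonal entries of magnitude at least $1/(12\sqrt k)$.

Take $x=x_{l,i}$ and $y=y_{l',i'}$. Their prefix sums $X,Y$ are tents supported in the same intervals, which lie in $(n/8,n]$. We have $(L^Tx)_j=\sum_pa_p(X(j+s_p-1)-X(j-1))$, and this expression vanishes for $j\notin[n]$. The same holds for $y$. Let $\rho(d)=\sum_bX(b)Y(b+d)$, which is zero for $d\le0$. Expanding the inner product gives
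$$x^T\Sigma y=\sum_{p,p'\in\mathcal S}a_pa_{p'}\big(\rho(s_p-s_{p'})-\rho(s_p)\big).\tag{3}$$
The positive arguments of $\rho$ in a term of (3) lie in $[15s_p/16,s_p]$.

If $l\ne l'$ and $s=\max(s_l,s_{l'})$, then $\rho$ is supported in $(s/4,25s/32)$, so (3) vanishes.

If $l=l'$, then $\rho$ is supported in $(3s_l/4,5s_l/4)$, so only $p=l$ contributes. Moreover, $\rho(d)\ne0$ requires $|d-s_l-3(i'-i)w|<w$. For $i\ne i'$ this fails at $d=s_l$, and at $d=s_l-s_{p'}$ when $s_{p'}<w$. It also fails when $s_{p'}\ge w$, because $s_{p'}/w$ is then a power of 16 and not a multiple of 3. So (3) vanishes again.

If $l=l'$ and $i=i'$, then $\rho(s_l)=\|X\|^2\ge\rho(d)$ for all $d$. Every term of (3) is thus non-positive, and the term with $p'=l-r$ equals $-a_la_{l-r}\|X\|^2$. Since $a_la_{l-r}=1/(w\sqrt k)$ and $\|X\|^2=w/12+1/(6w)$, the claim follows.

*Choosing the cut.* The operator $\sum_lw^{-1}\sum_{|I|=w}h_Ih_I^T$, with $w=s_{l-r}$ and $I$ ranging over all intervals of that length, has norm at most 1. Indeed, it is an average of orthogonal projections over translates of the dyadic grid. Hence
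$$\sum_t\operatorname{tr}(\mathsf X^TQ\mathsf X+\mathsf Y^TQ\mathsf Y)\le2m\operatorname{tr}Q .$$
There are at least $n/2$ choices of $t$, so one summand is at most $16\xi mH$. For this $t$,
$$\|\mathsf X^TQ\mathsf Y\|_*\le\|Q^{1/2}\mathsf X\|_F\|Q^{1/2}\mathsf Y\|_F\le8\xi mH .$$

By Lemma 2, $\mathsf X^T(\Sigma+Q)\mathsf Y$ has rank at most $q$. The Eckart–Young–Mirsky theorem gives
$$\frac{mH-q}{12\sqrt k}\le8\xi mH .$$
Since $\xi\sqrt k\le1/192$, we conclude that $q\ge mH/2=kH/32$. ∎

### B. Monotone rows are not enough

**Proposition 1.** *For $n\ge10^4$ there is a lower-triangular 0/1 matrix with unit diagonal, whose rows are non-decreasing up to the diagonal, and whose 1-covers all have space complexity $\Omega(\sqrt n)$.*

*Proof.* Let $m=\lfloor\sqrt n/100\rfloor$, $s=\lfloor n/(2m)\rfloor$ and $T=\lfloor n/(4m)\rfloor$. Choose $T$ disjoint periods of $2m$ consecutive rows beyond $n/2$. If $t$ is row number $2a-1$ of a period, let $L_t=\mathbf 1_{((a-1)s,t]}$. If it is row number $2a$, let $L_t=\mathbf 1_{(as,t]}$. All other rows are $\mathbf 1_{[1,t]}$.

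For period $i$, let $X_i$ have the $m$ orthonormal columns $(e_t-e_{t+1})/\sqrt2$, where $t$ runs over the odd-numbered rows of the period. On coordinates up to $n/2$ we have $L^TX_i=\sqrt{s/2}\,\Phi$, where $\Phi$ has orthonormal columns and does not depend on $i$.

Suppose that $\hat\Sigma\succeq LL^T$ and $\operatorname{rk}(\hat\Sigma)\le m/4$. The vectors $v\in\mathbb R^m$ for which $\hat\Sigma X_iv$ vanishes outside period $i$ form a subspace of dimension at least $m/2$. Let $\Pi_i$ project onto it, and put $X=\sum_iX_i\Pi_i$. The cross terms in $X^T\hat\Sigma X$ vanish, so
$$\operatorname{tr}\hat\Sigma\ge\operatorname{tr}(X^T\hat\Sigma X)\ge\frac s2\Big\|\sum_i\Pi_i\Big\|_F^2\ge\frac s2\cdot\frac{(Tm/2)^2}{m}\ge\frac{n^3}{2048m^2}>2n^2\ge2\|L\|_F^2 .$$
Thus $\hat\Sigma$ is not the covariance of a 1-cover. ∎

## V. The space efficiency of binning

Recall that $B_{t,j}=b_{t-j}$, where $\sum_ab_a\zeta^a=(1-\zeta)^{-1/2}$ and $b_{a+1}/b_a=(2a+1)/(2a+2)$. It follows that $ab_a^2$ increases and $(a+\frac12)b_a^2$ decreases. For $m\le3$, the $m$th difference of $b$ at $a$ has sign $(-1)^m$ and magnitude
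$$b_a\prod_{i=1}^m\frac{2i-1}{2a+2i}\asymp(a+1)^{-m-1/2}.\tag{4}$$

Write $\hat L=B+P$. Then $\hat L=B(\mathrm{Id}+B^{-1}P)$ and $\hat R=\hat L^{-1}B^2=(\mathrm{Id}+B^{-1}P)^{-1}B$. Therefore
$$\|B^{-1}P\|\le\xi/8\quad\Longrightarrow\quad\text{both relative errors are at most }\Big(\frac{1+\xi/8}{1-\xi/8}\Big)^2\le1+\xi.\tag{5}$$

### A. The cost of a merge

Let $\nabla_ux(t)=x(t)-x(t-u)$. The next lemma is the usual description of a Sobolev norm by differences.

**Lemma 6.** *If $x\in\ell^2(\mathbb Z)$ is supported on the positive integers, then*
$$\sum_uu^{-1}\|\nabla_ux\|_{[n]}^2\lesssim\|B^{-1}x_{[n]}\|^2\lesssim\sum_uu^{-1}\|\nabla_ux\|^2 .$$

*Proof.* For $\zeta=e^{i\alpha}$ with $0<|\alpha|\le\pi$ we have $\sum_u|1-\zeta^u|^2/u\asymp|1-\zeta|$. For the upper bound use $|1-\zeta^u|\le\min(2,u|\alpha|)$. For the lower bound take $u$ with $u|\alpha|\in(\pi/2,\pi]$.

The vector $y=B^{-1}x_{[n]}$ is a truncation of the sequence with generating function $(1-\zeta)^{1/2}x(\zeta)$. On $[n]$, the sequence $\nabla_ux$ agrees with the one generated by $(1-\zeta^u)(1-\zeta)^{-1/2}y(\zeta)$. Both inequalities now follow from Parseval's identity. ∎

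From now on $I$ ranges over dyadic subintervals of $[n]$ of length $2w\ge2$. We call $w$ the *level* of $I$.

**Lemma 7.** *Let $\theta\ge1$ and $T_I=e(I)+k_w$, where the integer $k_w\ge0$ depends only on the level. Suppose that $f_I$ vanishes before $T_I$ and that, for $t\ge T_I$,*
$$|f_I(t)|+\theta w\,|f_I(t+1)-f_I(t)|\lesssim\gamma_I\Big(1+\frac{t-T_I}{\theta w}\Big)^{-3/2}.\tag{6}$$
*Put $x=\sum_If_I$, $\Gamma=\sum_I\gamma_I^2$ and $Z_u=\sum_{I:\,w\ge2u}f_I(T_I)\mathbf 1_{[T_I,T_I+u)}$. Then*
$$\sum_uu^{-1}\|\nabla_ux-Z_u\|^2\lesssim\theta\,\Gamma .$$

*Proof.* Let $x_w$ and $\Gamma_w$ be the contributions of level $w$ to $x$ and $\Gamma$, and let $s=\theta w$. The weights $(1+|t-T_I|/s)^{-3/2}$ sum to $O(s)$ over $t$, and to $O(\theta)$ over the intervals of level $w$. By the Schur test,
$$\|x_w\|\lesssim\sqrt{\theta s\Gamma_w},\qquad \nabla_1x_w=\sum_{|I|=2w}f_I(T_I)\mathbf 1_{\{T_I\}}+V_w,\qquad \|V_w\|\lesssim\sqrt{\theta\Gamma_w/s}.$$
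So $\nabla_ux_w$ is the sum of $\sum_{|I|=2w}f_I(T_I)\mathbf 1_{[T_I,T_I+u)}$ and $u$ translates of $V_w$. We bound the contribution of level $w$ to $\nabla_ux-Z_u$ in three cases.

- If $u<w$, only the translates remain. Their sum has norm $\lesssim u\sqrt{\theta\Gamma_w/s}$.
- If $w\le u\le s$, the indicators overlap $O(u/w)$ times. They add norm $\lesssim u\sqrt{\Gamma_w/w}$, which is the same bound.
- If $u>s$, we use $\|\nabla_ux_w\|\le2\|x_w\|$.

Altogether,
$$u^{-1/2}\|\nabla_ux-Z_u\|\lesssim\sum_w\min\Big\{\frac u{\theta w},\frac{\theta w}u\Big\}^{1/2}\sqrt{\theta\Gamma_w}.$$
Another application of the Schur test finishes the proof. ∎

### B. Gradual merges give logarithmic space

*Proof of Theorem 3.* Fix an integer $\theta\ge1$ and let $T_I=e(I)+\theta w$. Let $\psi_I(t)$ be 0 for $t\le T_I$, be 1 for $t\ge T_I+\theta w$, and be linear in between. Define
$$\hat L_t=B_t-\sum_I\psi_I(t)\langle B_t,h_I\rangle h_I .$$
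This matrix is lower-triangular with unit diagonal.

Call $I$ *closed* at time $t$ if $\psi_I(t)=1$, and regard the singletons in $[t]$ as closed. Closed intervals stay closed, and their dyadic subintervals are closed. Row $t$ is orthogonal to the Haar function of every closed interval. It is therefore constant on the maximal closed intervals, which we take as bins. A bin of length $w$ ends within distance $(2\theta+1)w$ of $t$, so there are $O(\theta\log n)$ bins.

If a bin has parent $I$, then $\psi$ vanishes at time $t$ on all larger ancestors. The value on the bin is thus $1-\psi_I(t)$ times the average of $B_t$ over the bin, plus $\psi_I(t)$ times its average over $I$. (We take $\psi_I=0$ if $I\not\subseteq[n]$.) This value takes constant time to compute, since $\sum_{\ell\le a}b_\ell=(2a+1)b_a$.

On $[n]$ we have $P\mathbf z=\sum_If_I$, where $f_I(t)=-\psi_I(t)\langle B_t,h_I\rangle\langle\mathbf z,h_I\rangle$. We use the same formula for $t>n$. By (4), at age $a=t-e(I)\ge\theta w$ the quantity $\langle B_t,h_I\rangle$ is $O(w^{3/2}a^{-3/2})$, and its increment is $O(w^{3/2}a^{-5/2})$. So (6) holds with $\gamma_I=\theta^{-3/2}|\langle\mathbf z,h_I\rangle|$, and $\Gamma\le\theta^{-3}\|\mathbf z\|^2$.

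Every $f_I(T_I)$ is zero, so $Z_u=0$. Lemmas 6 and 7 give $\|B^{-1}P\|\lesssim1/\theta$. By (5), a choice $\theta=O(1/\xi)$ suffices. ∎

### C. Abrupt merges need more

With an inactive cutoff, Algorithm 1 of [1] works as follows. The *ratio* of an interval $[i,j]$ at time $t>j$ is $B_{t,i}/B_{t,j+1}$. The bins of row $t-1$ are scanned from right to left. A bin with ratio above $c$ absorbs its left neighbors, one at a time, for as long as the union has ratio at least $c^2$. Then $\{t\}$ is added. Each bin $[i,j]$ receives the value $(B_{t,i}+B_{t,j})/2$.

At age $a=t-j\ge1$, an interval of any length $\ell$ has ratio $b_{a+\ell-1}/b_{a-1}$. This increases with $a$ and satisfies
$$\frac{a-1}{a-1+\ell}\le\Big(\frac{b_{a+\ell-1}}{b_{a-1}}\Big)^2\le\frac{a-1/2}{a-1/2+\ell}.\tag{7}$$
Let $k_w$ be the first age at which length $w$ has ratio above $c$. By (7), $\theta w<k_w\le\theta w+2$. Note that $c\ge0.95$ gives $\theta>9$. We now set $T_I=e(I)+k_w$ and call $I$ closed from time $T_I$ on. Singletons in $[t]$ are closed as before. An interval closes strictly after its halves.

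**Lemma 8.** *The bins of row $t$ are the maximal closed intervals. Moreover $c^2B\le\hat L\le c^{-2}B$ entrywise. The number of bins is $O(\theta\log n)$, and in row $n$ it is $\Omega(\min\{\theta\log n,\sqrt n\})$.*

*Proof.* We use induction on $t$. Consider a bin of row $t-1$ of length $w$ whose ratio at time $t$ exceeds $c$. Its parent has not yet closed, so its age lies in $[k_w,k_w+w]$ and is at most $(\theta+3)w$. By (7), extending it leftwards to length at least $3w$ gives squared ratio at most
$$\frac{\theta+3}{\theta+6}<\frac{\theta^2}{(\theta+1)^2}=c^4 .$$
So no such extension is made.

Suppose the bin is the left half of its parent. The preceding dyadic interval of length $2w$, if there is one, closed by time $t-w$. The bin therefore absorbs nothing.

Suppose it is the right half. Then its age is exactly $k_w$, so its parent closes at time $t$. Its sibling is an older bin of the same length, and so also has ratio above $c$. Ratios multiply, so the two merge. The next neighbor has length at least $2w$ and is not absorbed. Conversely, every interval that closes at time $t$ arises in this way. This completes the induction.

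A merged bin keeps ratio at least $c^2$, which gives the entrywise bounds. Bins of length $w$ have age at most $k_w+w$, which gives the upper count. For $w\ge2$, all dyadic intervals of length $w$ with age in $[k_{w/2},k_w)$ are bins, as are all singletons of age below $k_1$. This gives the lower count. ∎

The bin values telescope over closed intervals. On $[n]$ we get $P\mathbf z=\sum_If_I$, where $f_I$ vanishes before $T_I$ and afterwards equals $p_I(t)\langle\mathbf z,h_I\rangle+q_I(t)\langle\mathbf z,\phi_I\rangle$. With $a=t-e(I)$, the coefficients are
$$p_I(t)=\tfrac{\sqrt{2w}}4\,(b_a+b_{a+w-1}-b_{a+w}-b_{a+2w-1}),$$
$$q_I(t)=\tfrac{\sqrt{2w}}4\,(b_a-b_{a+w-1}-b_{a+w}+b_{a+2w-1}).$$
Up to sign, the first bracket is a sum of $2w$ first differences of $b$. The second is a sum of $w(w-1)$ second differences. By (4), condition (6) holds with
$$\gamma_I=\theta^{-3/2}|\langle\mathbf z,h_I\rangle|+\theta^{-5/2}|\langle\mathbf z,\phi_I\rangle|,\qquad \Gamma\lesssim(\theta^{-3}+\theta^{-5}\log n)\|\mathbf z\|^2.\tag{8}$$
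Moreover, $q_I(T_I)\asymp\theta^{-5/2}$ is positive for $w\ge2$.

For a given $u$, call the sets $[T_I,T_I+u)$ with $w\ge2u$ *windows*. Windows of the same level are disjoint. If $\theta$ is odd, then all windows are disjoint. Indeed, $T_I$ is then an odd multiple of $w$ plus 1 or 2, so distinct $T_I$ differ by at least $2u-1\ge u$.

*Proof of Theorem 4(2).* For odd $\theta$, disjointness gives $\sum_uu^{-1}\|Z_u\|^2\lesssim\Gamma\log n$. Lemmas 6 and 7 together with (8) yield
$$\|B^{-1}P\|^2\lesssim(\theta+\log n)(\theta^{-3}+\theta^{-5}\log n).$$
By (5), some odd $\theta=O(\xi^{-1}\log^{2/5}n)$ suffices. Lemma 8 bounds the number of bins. ∎

For the lower bound, we find a range of scales on which the first column of $\hat R$ is nearly constant. There the jumps $q_I(T_I)\langle\cdot,\phi_I\rangle$ have a common sign and cannot cancel.

*Proof of Theorem 4(1).* Constants in this proof may depend on $K$. By Lemma 8 it suffices to show that $\theta\gtrsim\log^{2/7}n$, and that $\theta\gtrsim\log^{2/5}n$ for odd $\theta$. We may assume that $n$ is large and $\theta\le\log n$.

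Let $r=\hat Re_1$. Since $\hat L\ge c^2B$, either error bound gives $\|r\|^2\lesssim\log n$. The vector $\hat Lr=B^2e_1$ is all ones, so $B^{-1}Pr=Be_1-r$ has squared norm $O(\log n)$. Lemmas 6 and 7 with $\mathbf z=r$ give
$$\sum_uu^{-1}\|Z_u\|_{[n]}^2\lesssim\log n+\theta^{-4}\log^2n .$$

*Choosing a scale.* Fix an integer $d$ with $2\log\log n\le d\le(\log n)/16$. For $u\le n^{1/8}$, put $W=2^du$, $m=4^du\le n^{1/4}$ and $r'=(E_u-E_m)r$. Each Haar coefficient of $r$ appears in $r'$ for at most $2d$ values of $u$. By averaging, we can fix $u$ with
$$u^{-1}\|Z_u\|_{[n]}^2\lesssim1+\theta^{-4}\log n,\qquad \|r'\|^2\lesssim d.\tag{9}$$

*The coarse part of $r$ is large.* Let $C$ range over the dyadic subintervals of $[n]$ of length $m$, and let $\bar r_C$ be the average of $r$ on $C$. We claim that
$$\sum_Cm\,\bar r_C^{\,2}\gtrsim\log n.\tag{10}$$
Let $y_t=1/t$ for $\sqrt n\le t\le n$, and $y_t=0$ otherwise. Then $\langle\hat L^Ty,r\rangle=\sum_ty_t\gtrsim\log n$. Split $\hat L=L'+L''$, where $L'$ keeps the bins of length at least $m$.

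The matrix $L''$ is supported within distance $O(\theta m)$ of the diagonal. By the Schur test, $\|L''^Ty\|\lesssim\sqrt{\theta m}\,n^{-1/4}\lesssim1$. Hence $\langle L'^Ty,r\rangle\gtrsim\log n$.

The vector $L'^Ty$ is constant on each $C$ and zero outside their union. Its $j$th entry is $O(\sum_{t\ge j}b_{t-j}/t)=O(j^{-1/2})$, so its squared norm is $O(\log n)$. Cauchy–Schwarz gives (10).

*The jumps do not cancel.* Let $G$ be the union of the right halves of the intervals $C$, with all windows of level above $W$ removed. Since $m\ge W\log^2n$, a window of level $w\le W$ that meets the right half of $C$ comes from an interval $I\subseteq C$. For such $I$,
$$f_I(T_I)=q_I(T_I)\sqrt{2w}\,\bar r_C+\big(p_I(T_I)\langle r',h_I\rangle+q_I(T_I)\langle r',\phi_I\rangle\big).$$
Accordingly, write $Z_u=Z'+Z''$ on $G$, where $Z'$ collects the first terms.

At most $m/(2W)+2\log n\le m/W$ removed windows meet $C$, and each meets at most one window of a given level. For $2u\le w\le W/16$, the right half of $C$ contains at least $m/(8w)$ windows of level $w$. At least $m/(16w)$ of them lie in $G$. Within $C$ all terms of $Z'$ have the same sign. Summing over these $d-4$ levels and using (10),
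$$u^{-1}\|Z'\|_G^2\gtrsim\sum_C\sum_w\frac mw\cdot\theta^{-5}w\,\bar r_C^{\,2}\gtrsim d\,\theta^{-5}\log n .$$

Let $M$ be the largest number of windows of level at most $W$ that share a point. Then $M\le d$, and $M=1$ if $\theta$ is odd. By Cauchy–Schwarz and Bessel's inequality,
$$u^{-1}\|Z''\|_G^2\lesssim M(\theta^{-3}+d\,\theta^{-5})\|r'\|^2 .$$
Combine the last two bounds with (9) and divide by $d\,\theta^{-5}\log n$. This gives
$$1\lesssim\frac{\theta^5}{d\log n}+\frac\theta d+\frac{M(\theta^2+d)}{\log n}.\tag{11}$$

For general $\theta$, take $d=\lceil\log^{3/7}n\rceil$. If $\theta\le\varepsilon\log^{2/7}n$, the right side of (11) is $O(\varepsilon^2)+o(1)$. This is a contradiction for a small constant $\varepsilon$.

For odd $\theta$, take $d=\lfloor\delta\log n\rfloor$. If $\theta\le\varepsilon\log^{2/5}n$, the right side is $O(\varepsilon^5/\delta+\delta)+o(1)$. Choosing first $\delta$ and then $\varepsilon$ small again gives a contradiction. ∎

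## VI. Conclusion and discussion

Monotonicity suffices to stream a factorization mechanism in polylogarithmic space, whatever its condition number, right factor or participation pattern. The method is to dominate the noise covariance, using a rounded matrix and a little independent noise. For decaying Toeplitz kernels the resulting space is optimal in the worst case. For counting, binned matrices reach logarithmic space once merges are made gradual, while the original algorithm does not for any $c\ge0.95$.

Two gaps remain. For general fading matrices and constant $\xi$, the worst-case space lies between $\Omega(\log n)$ and $O(\log^3n)$, and for MRMs our upper bound is $O(\log^4n)$. For the algorithm of [1] with the best $c\ge0.95$, the number of bins lies between $\log^{9/7}n$ and $\log^{7/5}n$. Closing the second gap requires understanding merges that happen simultaneously at many levels.

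## References

[1] J. D. Andersson and R. Pagh, "Streaming private continual counting via binning," *SaTML*, 2025. arXiv:2412.07093.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[4] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM TISSEC*, 2011.

[5] C. Li, G. Miklau, M. Hay, A. McGregor, and V. Rastogi, "The matrix mechanism: optimizing linear counting queries under differential privacy," *VLDB Journal*, 2015.

[6] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu, "Practical and private (deep) learning without sampling or shuffling," *ICML*, 2021.

[7] S. Denisov, H. B. McMahan, J. Rush, A. Smith, and A. Thakurta, "Improved differential privacy for SGD via optimal private linear operators on adaptive streams," *NeurIPS*, 2022.

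[8] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: fine-grained error bound on differentially private continual observation," *ICML*, 2023.

[9] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," *SODA*, 2023.

[10] J. D. Andersson and A. Yehudayoff, "On the space complexity of online convolution," arXiv:2505.00181.

[11] K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, and A. Thakurta, "Efficient and near-optimal noise generation for streaming differential privacy," *FOCS*, 2024.

[12] M. Henzinger, N. P. Kalinin, and J. Upadhyay, "Binned group algebra factorization for differentially private continual counting," arXiv:2504.04398.

[13] N. P. Kalinin and C. H. Lampert, "Banded square root matrix factorization for differentially private model training," *NeurIPS*, 2024.

[14] N. P. Kalinin, R. McKenna, J. Upadhyay, and C. H. Lampert, "Back to square roots: an optimal bound on the matrix factorization error for multi-epoch differentially private SGD," arXiv preprint, 2025.

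[15] N. P. Kalinin, A. Rehn, J. D. Andersson, A. Honkela, and C. H. Lampert, "Beyond square roots: a memory-efficient explicit factorization for multi-epoch private learning," arXiv:2605.18379.

[16] N. P. Kalinin, R. McKenna, R. Pagh, and C. H. Lampert, "DP-λCGD: efficient noise correlation for differentially private model training," arXiv:2601.22334.

[17] M. Henzinger, N. Kalinin, J. Upadhyay, and S. Upadhyay, "Tight bound on differentially private continual counting," arXiv:2612.44794.

[18] E. Cohen and M. Strauss, "Maintaining time-decaying stream aggregates," *PODS*, 2003.

[19] P. Dewilde and A.-J. van der Veen, *Time-Varying Systems and Computations*. Kluwer, 1998.

[20] M. A. Ajiz and A. Jennings, "A robust incomplete Choleski-conjugate gradient algorithm," *Int. J. Numer. Methods Eng.*, 1984.

[21] J. Xia and M. Gu, "Robust approximate Cholesky factorization of rank-structured symmetric positive definite matrices," *SIAM J. Matrix Anal. Appl.*, 2010.
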